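# On the Necessity of Resetting the Radius in Trust Region Methods for Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region method of Jiang, Fukushima, Qi, and Sun for the generalized complementarity problem raises its radius to a fixed positive level before every iteration. We show that this reset cannot be omitted without losing superlinear convergence. Suppose that the subproblems use the $l_2$ or the $l_\infty$ norm and are solved exactly, that the acceptance threshold is positive, and that the radius changes by bounded factors and is not reduced when the reduction ratio is at least $0.9$. For every $\theta<1$ we construct a strongly monotone linear complementarity problem in five variables, and an open set of starting points and radii, from which the method without a reset converges while every step leaves at least the fraction $\theta$ of the error. Under the same assumptions, a reset level $\mu(t)$ that is a nondecreasing function of the residual norm $t$ guarantees superlinear convergence at all BD-regular solutions if and only if $\limsup_{t\downarrow0}\mu(t)/t=\infty$. The counterexample extends to Levenberg–Marquardt methods with the corresponding parameter updates. We also give a strongly convex SC¹ function and a run of the classical truncated conjugate gradient trust region method on it whose constraint is active at every iteration.

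**Key words.** generalized complementarity problem, Fischer–Burmeister function, semismooth equation, trust region radius, linear and superlinear convergence

**AMS subject classifications.** 90C33, 65K10

## 1. Introduction

Given continuously differentiable functions $F,G:\Re^n\to\Re^n$, the generalized complementarity problem (GCP) asks for a point $x$ with

$$F(x)\ge0,\quad G(x)\ge0,\quad F(x)^TG(x)=0.$$

The choice $G(x)=x$, $F(x)=Mx+q$ gives the linear complementarity problem (LCP). It is strongly monotone if $M$ is positive definite, not necessarily symmetric.

Jiang, Fukushima, Qi, and Sun [8] write the GCP as a semismooth equation $H(x)=0$ and minimize $\frac12\|H\|_2^2$ by a trust region method. They depart from the classical method in one respect: each iteration begins with a radius of at least a constant $\Delta_{\min}>0$. With this reset, which appears earlier in [6, 7], they prove superlinear convergence at BD-regular solutions without strict complementarity. The device has since become common in semismooth trust region methods; see, for example, [9, 11, 14].

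For smooth equations with a nonsingular Jacobian no reset is needed, because the reduction ratios tend to one and the radius stops decreasing [10]. The merit function of [8] is continuously differentiable, and the full Newton step passes the ratio test near a BD-regular solution. One may therefore suspect that the reset serves only the proof. Does the algorithm itself need it?

We have not found this question addressed for the GCP. The closest results are the following.

- Rieussec and Bastin [13] compare radius updates for smooth minimization. The classical update keeps the radius away from zero in their setting. Their examples of a permanently active constraint concern rules that tie the radius to the gradient norm.
- Apkarian, Noll, and Ravanbod [1] show that a classical trust region method can converge to a noncritical point, but their objective is not differentiable.
- Zhang, Xiao, Huang, and Jiang [15] consider SC¹ functions, that is, functions with a semismooth gradient. They assert that the classical update makes the trust region inactive near a nondegenerate minimizer. This would suggest that the reset is superfluous.

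We show that the reset is needed. For the $l_2$ and $l_\infty$ norms, and for every classical update that does not reduce the radius at ratios of $0.9$ or more, there is a strongly monotone LCP on which the method converges at an arbitrarily slow linear rate. This happens on an open set of initial data, for all choices that the algorithm leaves free, and it survives higher order perturbations of $F$ and $G$. Under the same restrictions, we determine exactly which nondecreasing functions of the residual can replace $\Delta_{\min}$. A separate example shows that semismoothness and nondegeneracy do not suffice for the assertion in [15].

Section 2 collects the facts we need about the reformulation, and section 3 states the algorithm. Section 4 gives the sufficient condition for superlinear convergence. In section 5 we study a limiting iteration, and in section 6 we realize it by an LCP and prove the main results. Section 7 treats SC¹ minimization, and section 8 lists what remains open.

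Throughout, $\nabla F(x)^T$ is the Jacobian of $F$ at $x$, $\|\cdot\|_2$ is the Euclidean norm, and $\|\cdot\|$ is the norm that defines the trust region.

## 2. Reformulation and preliminaries

Let $\phi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function [5], and put

$$H_i(x):=\phi(F_i(x),G_i(x)),\quad i=1,\dots,n,\qquad \Phi(x):=\tfrac12\|H(x)\|_2^2 .$$

The zeros of $H$ are the solutions of the GCP. Let $\partial_BH(x)$ be the set of limits of Jacobians of $H$ along sequences of differentiability points that tend to $x$. The function $\Phi$ is continuously differentiable, with $\nabla\Phi(x)=V^TH(x)$ for every $V\in\partial_BH(x)$. The function $H$ is semismooth, and strongly semismooth if $\nabla F$ and $\nabla G$ are Lipschitz continuous [8, section 2 and Lemma 6.3].

A solution $x^*$ is *BD-regular* if every matrix in $\partial_BH(x^*)$ is nonsingular. We use the following standard consequences [12]. There are a ball $\mathcal B$ centered at $x^*$ and a constant $c>0$ such that

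$$\|s\|\le c\|Vs\|_2,\qquad \|x-x^*\|\le c\|H(x)\|_2,\qquad \|H(x)-H(x')\|_2\le c\|x-x'\| \tag{2.1}$$

for all $x,x'\in\mathcal B$, $V\in\partial_BH(x)$, and $s\in\Re^n$. Moreover, uniformly in $V\in\partial_BH(x)$,

$$x-V^{-1}H(x)-x^*=o(\|x-x^*\|)\quad\text{as }x\to x^*. \tag{2.2}$$

The right-hand side is $O(\|x-x^*\|^2)$ if $H$ is strongly semismooth.

We also need to know what happens when a single equation $\phi=0$ is replaced by its linearization. It is convenient to use the variables $v=a+b$ and $z=a-b$, in which $\phi$ becomes

$$\psi(v,z):=\sqrt{(v^2+z^2)/2}-v.$$

Write $(a,b)=\varrho(\cos\tau,\sin\tau)$ with $\varrho\ge0$, where $\tau$ is arbitrary if $\varrho=0$. Put

$$A:=1-\cos\tau,\qquad B:=1-\sin\tau,\qquad w:=\frac{A+B}{2},\qquad \ell:=\frac{B-A}{A+B}.$$

The vectors $-(A,B)$ obtained in this way form $\partial_B\phi(a,b)$. In the new variables, the corresponding linear form is

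$$(v',z')\mapsto-w(v'-\ell z').$$

Its value at $(v,z)$ is $\psi(v,z)$, and $|w-1|\le1/\sqrt2$. We call $\ell$ a *slope* at $(v,z)$ and $w$ its *weight*. The set of slopes, as a function of $(v,z)$, has a closed graph.

**LEMMA 2.1.** *Let $\ell$ be a slope at $(v,z)$, let $z'\in\Re$, and put $\gamma:=1/(1+2\sqrt2)$.*

(a) *We have $|\ell|\le1$ and $\ell z\ge0$. If $(v,z)\ne0$, then $\ell=z/(\sqrt{2(v^2+z^2)}-v)$.*

(b) $0\le\psi(\ell z',z')\le\gamma|\psi(v,z)|+2|z'-z|$.

(c) *If $zz'<0$, then $\psi(\ell z',z')\ge|z'|/\sqrt2$.*

*Proof.* Part (a) follows from $A,B\ge0$, $\varrho(B-A)=z$, and $\varrho(A+B)=2\varrho-v$. Next,

$$\psi(\ell z',z')=|z'|\sqrt{(1+\ell^2)/2}-\ell z'.$$

This gives (c). The expression is nonnegative and is Lipschitz continuous in $z'$ with constant $2$, so it suffices to prove (b) for $z'=z$.

Let $p:=|1-\cos\tau-\sin\tau|$ and $D:=|B-A|$. Then $|\psi(v,z)|=\varrho p$, $|z|=\varrho D$, and $2AB=p^2$. Hence $A^2+B^2=D^2+p^2$ and $(A+B)^2=D^2+2p^2$, so that

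$$\psi(\ell z,z)=\varrho D\,\frac{\sqrt{D^2+p^2}-D}{\sqrt{D^2+2p^2}}
=\varrho p\,\frac{pD}{\sqrt{D^2+2p^2}\,\bigl(\sqrt{D^2+p^2}+D\bigr)}.$$

The Cauchy–Schwarz inequality gives $\sqrt{D^2+2p^2}\sqrt{p^2+D^2}\ge(1+\sqrt2)pD$. Also $D\sqrt{D^2+2p^2}\ge\sqrt2\,pD$. The last fraction is therefore at most $\gamma$. □

## 3. Algorithm

We replace $\Delta_{\min}$ by a nondecreasing function $\mu:(0,\infty)\to[0,\infty)$, called the *floor*.

**ALGORITHM.**

*Step* 0. Fix $0<\alpha_1\le\alpha_2<1<\alpha_3$ and $0<\rho_1\le\bar\rho<1$. Take $x^1\in\Re^n$ and $\Delta_1>0$, and put $k:=1$.

*Step* 1. Stop if $\nabla\Phi(x^k)=0$. Otherwise select $V_k\in\partial_BH(x^k)$ and put
$$\hat\Delta:=\max\{\Delta_k,\ \mu(\|H(x^k)\|_2)\}.$$

*Step* 2. Compute a solution $\hat s$ of
$$\min\ \tfrac12\|H(x^k)+V_ks\|_2^2\quad\text{s.t.}\quad\|s\|\le\hat\Delta. \tag{3.1}$$

*Step* 3. Compute
$$\hat\rho:=\frac{\Phi(x^k)-\Phi(x^k+\hat s)}{\Phi(x^k)-\frac12\|H(x^k)+V_k\hat s\|_2^2}.$$
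If $\hat\rho<\rho_1$, replace $\hat\Delta$ by a number in $[\alpha_1\hat\Delta,\alpha_2\hat\Delta]$ and go to Step 2. Otherwise put $x^{k+1}:=x^k+\hat s$ and select $\Delta_{k+1}\in[\alpha_1\hat\Delta,\alpha_3\hat\Delta]$, with $\Delta_{k+1}\ge\hat\Delta$ if $\hat\rho\ge\bar\rho$. Increase $k$ by one and go to Step 1.

*Remarks.* (i) One execution of Steps 2 and 3 is called a *trial*. A *run* is any realization of the choices that the algorithm allows.

(ii) The method of [8, section 3] is covered by $\mu\equiv\Delta_{\min}$ and $\bar\rho=\rho_1$. Classical updates have $\mu\equiv0$.

(iii) Our negative results assume $\bar\rho\le9/10$. This restricts only the ratios at which the radius may be *reduced*. The threshold for enlarging it is arbitrary. The computations in [8] reduce the radius only at ratios below $10^{-4}$, and a common textbook threshold is $1/4$.

## 4. Superlinear convergence

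In this section the norm and the parameters are arbitrary. Put $h_k:=\|H(x^k)\|_2$, and let $\bar\Delta_k$ be the radius set in Step 1 of iteration $k$. The argument for alternative (a) below adapts that of [8, Lemma 6.4].

**THEOREM 4.1.** *Suppose that an infinite run has a BD-regular solution $x^*$ as an accumulation point. Then $x^k\to x^*$, and exactly one of the following holds.*

(a) *For all large $k$, $x^{k+1}=x^k-V_k^{-1}H(x^k)$. The convergence is Q-superlinear, and it is Q-quadratic if $\nabla F$ and $\nabla G$ are Lipschitz continuous.*

(b) *$\sup_k\bar\Delta_k/h_k<\infty$ and $\inf_kh_{k+1}/h_k>0$.*

*Proof.* The numbers $h_k$ are positive and decrease to zero. Every trial step satisfies $\|V_k\hat s\|_2\le2h_k$. Thus, by (2.1), $x^k\in\mathcal B$ implies $\|x^{k+1}-x^*\|\le3ch_k$. It follows that the sequence eventually stays in $\mathcal B$ and converges to $x^*$.

By (2.1) and (2.2), there is $k_0$ such that for $k\ge k_0$ we have $x^k\in\mathcal B$ and

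$$\|H(x^k-V_k^{-1}H(x^k))\|_2^2\le(1-\bar\rho)h_k^2.$$

Suppose $\bar\Delta_k\ge ch_k$ for some $k\ge k_0$. Then the Newton step is the unique solution of (3.1), and its ratio is at least $\bar\rho$. Hence it is accepted, and $\bar\Delta_{k+1}\ge\bar\Delta_k\ge ch_{k+1}$. Induction and (2.2) give (a).

Otherwise $\bar\Delta_k<ch_k$ for all $k\ge k_0$. For these $k$,

$$ch_{k+1}>\Delta_{k+1}\ge\alpha_1\|x^{k+1}-x^k\|\ge\alpha_1(h_k-h_{k+1})/c,$$

which gives (b). The alternatives exclude each other, since (a) implies $h_{k+1}/h_k\to0$. □

**COROLLARY 4.2.** *In Theorem 4.1, alternative (a) holds whenever*

$$\limsup_{t\downarrow0}\mu(t)/t=\infty. \tag{4.1}$$

*Proof.* Under (b) there is $C$ such that $\mu(h_k)\le Ch_{k+1}$ for all $k$. Each $t\in(0,h_1]$ lies in some interval $(h_{k+1},h_k]$, and then $\mu(t)\le\mu(h_k)\le Ct$. This contradicts (4.1). □

The next two sections show that alternative (b) does occur when (4.1) fails, for the $l_2$ and $l_\infty$ norms and $\bar\rho\le9/10$.

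## 5. A limiting iteration

We first describe the mechanism. The error $x-x^*$ will be represented by a *scale* $r>0$, which is essentially its norm, and a *shape* $\xi=(z,y,u,v)$. The Newton step is out of reach as long as the *relative radius* $\omega=\hat\Delta/r$ is small.

The pair $(y,u)$ acts as an oscillator: $y$ changes sign at every accepted step and never comes close to zero. This comes from the classical instability of Gauss–Newton steps under a large residual [2, section 10.2]. Here the residual is large because the trust region keeps $r$ from vanishing. The oscillator contributes almost nothing to $\Phi$, so the ratio test does not damp it.

The variable $z$ is pulled after $y$, by an amount that the radius limits. The variable $v$ should satisfy $\psi(v,z)=0$, and the linearization of this equation fails badly when $z$ makes a long jump across zero. Once $\omega$ exceeds a small threshold, two consecutive steps force such a jump, and the second is rejected.

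To make this precise, fix $\theta\in(0,1)$ and put $\Gamma:=4\alpha_3$. For $\kappa>0$ define

$$\omega_1:=10^{-5}\kappa^2,\qquad\omega_2:=20\kappa,\qquad\omega_-:=\alpha_1\omega_1,\qquad\omega_+:=\Gamma^2\omega_2 .$$

Fix $\kappa$ so small that

$$\omega_+\le\min\{1/10,\ \rho_1/5,\ (1-\theta)/3\}. \tag{5.1}$$

Let $\mathcal T$ be the set of all $\xi=(z,y,u,v)$ such that

$$|z|\le1,\qquad \tfrac1{10}\le|y|\le1,\qquad \tfrac13|y|\le-u\le\tfrac23|y|,\qquad|\psi(v,z)|\le\tfrac1{10}.$$

This set is compact, and $(0,\frac12,-\frac14,0)$ is an interior point.

**DEFINITION 5.1.** *An* ideal trial *consists of $\xi\in\mathcal T$, $\omega\in[\omega_-,\omega_+]$, the slope $m$ at $(u,y)$, a slope $\ell$ at $(v,z)$, and numbers $\beta,r',z',y',u',v'$ satisfying*

$$r'=1-\omega,\quad z'=(1-\beta)z-\beta mr',\quad y'=\tfrac14z'-mr',\quad u'=my',\quad v'=\ell z', \tag{5.2}$$

$$\frac{\omega}{\omega+2\kappa}\le\beta\le1,\qquad|z'-z|\le\frac{2\omega}{\kappa}. \tag{5.3}$$

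*With $E:=100\,\psi(v,z)^2$ and $E':=100\,\psi(v',z')^2$, its new shape and its ratio are*

$$\xi^+=(z^+,y^+,u^+,v^+):=\frac{(z',y',u',v')}{r'},\qquad \hat\rho:=1-\frac{E'}{E+\omega(2-\omega)}. \tag{5.4}$$

*Its* record *is $(\xi,\omega,r',\xi^+,\hat\rho)\in\Re^{11}$.*

The records of ideal trials form a compact set $\mathcal I$. Let $\mathcal O$ be the set of all points $(\xi,\omega,r',\xi^+,\hat\rho)\in\Re^{11}$ with the following properties.

- (P1) $1-2\omega_+<r'<1-\omega_-/2$.
- (P2) If $\hat\rho\ge\rho_1$, then $\xi^+\in\operatorname{int}\mathcal T$.
- (P3) If $\omega\le\omega_1$, then $\hat\rho>9/10$.
- (P4) If $\omega\ge\omega_2$, then $y^+z^+>1/100$.
- (P5) If $\omega\ge\omega_2$ and $yz\ge1/100$, then $\hat\rho<0$.

Each hypothesis is a closed condition and each conclusion is an open one. Hence $\mathcal O$ is open.

**LEMMA 5.2.** $\mathcal I\subset\mathcal O$.

*Proof.* Property (P1) is clear. Put $t:=-u/|y|\in[\frac13,\frac23]$. By Lemma 2.1(a),

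$$m=\frac{\operatorname{sign}y}{\sqrt{2+2t^2}+t}.$$

The denominator lies between $(\sqrt{20}+1)/3>5/3$ and $(\sqrt{26}+2)/3<5/2$. Therefore $\frac25\le|m|\le\frac35$.

Since $\omega+2\kappa\le\frac15$, we have $\beta\ge5\omega$. Thus $|z'|\le1-\frac25\beta\le1-2\omega$, and so $|z^+|<1$. From $y^+=\frac14z^+-m$ and $u^+=my^+$ we obtain

$$\operatorname{sign}y^+=-\operatorname{sign}y,\qquad\tfrac3{20}\le|y^+|\le\tfrac{17}{20},\qquad-u^+=|m|\,|y^+|. \tag{5.5}$$

Hence $\xi^+$ strictly satisfies the first three conditions defining $\mathcal T$.

Suppose $\hat\rho\ge\rho_1$. Since $E\le1$, (5.4) gives $E'\le(1-\rho_1)(1+2\omega)$. By (5.1),

$$100\,\psi(v^+,z^+)^2=\frac{E'}{(1-\omega)^2}\le(1-\rho_1)(1+5\omega)\le1-\rho_1^2<1.$$

This proves (P2).

Lemma 2.1(b) and (5.3) give $\sqrt{E'}\le\gamma\sqrt E+40\omega/\kappa$. By the Cauchy–Schwarz inequality,

$$E'\le\Bigl(\gamma^2+\frac{1600\,\omega}{\kappa^2}\Bigr)(E+\omega).$$

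If $\omega\le\omega_1$, the first factor is less than $\frac1{14}+0.016<\frac1{10}$. This proves (P3).

Finally let $\omega\ge\omega_2$. Then $\beta\ge\frac{10}{11}$, and

$$-(\operatorname{sign}y)\,z'\ge\beta|m|r'-(1-\beta)\ge\tfrac{10}{11}\cdot\tfrac25\cdot\tfrac9{10}-\tfrac1{11}>\tfrac15 .$$

With (5.5) this yields $y^+z^+>3/100$, which proves (P4). If also $yz\ge1/100$, then $zz'<0$, and Lemma 2.1(c) gives $E'\ge50(z')^2>2$. Since $E+\omega(2-\omega)\le\frac65$, we obtain (P5). □

## 6. Linear convergence

In this section $\|\cdot\|$ is the $l_2$ or the $l_\infty$ norm. The constants of section 5 are fixed, and $\varepsilon>0$ is a small parameter. Put

$$\sigma:=\tfrac12\sqrt\kappa\,\varepsilon^2\ \text{ for the }l_2\text{ norm},\qquad\sigma:=\kappa\ \text{ for the }l_\infty\text{ norm},$$

and

$$M:=\begin{pmatrix}
\varepsilon^7/(2\sigma)&0&0&0&0\\
-\varepsilon^7/(4\sigma)&\varepsilon^4&0&0&0\\
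0&-\varepsilon^3&1&0&0\\
-10\varepsilon^5/\sigma&0&0&1&0\\
0&-\varepsilon^6&2\varepsilon^3&0&\varepsilon^5
\end{pmatrix},\qquad x^*:=\begin{pmatrix}1\\1\\0\\0\\1\end{pmatrix}. \tag{6.1}$$

We consider any continuously differentiable $F$ and $G$ with

$$F(x^*)=0,\qquad G(x^*)=x^*,\qquad\nabla F(x^*)^T=M,\qquad\nabla G(x^*)^T=I. \tag{6.2}$$

The basic instance is the LCP with $q=-Mx^*$. The point $x^*$ is a solution at which strict complementarity fails for the indices $3$ and $4$.

**LEMMA 6.1.** *For small $\varepsilon$, the matrix $M$ is positive definite and $x^*$ is BD-regular.*

*Proof.* For the five nonzero off-diagonal entries, the quotients $M_{ij}^2/(M_{ii}M_{jj})$ are

$$\varepsilon^3/(8\sigma),\qquad\varepsilon^2,\qquad200\varepsilon^3/\sigma,\qquad\varepsilon^3,\qquad4\varepsilon .$$

They tend to zero with $\varepsilon$. Hence $SMS\to I$ for $S:=\operatorname{diag}(M_{ii}^{-1/2})$, and $M$ is positive definite for small $\varepsilon$. In particular, $\nabla F(x^*)^T(\nabla G(x^*)^T)^{-1}$ is a P-matrix. By [8, Corollary 6.2], this implies that all generalized Jacobians of $H$ at $x^*$ are nonsingular. □

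Introduce linear coordinates $(z,y,u,v,r)$ for $d\in\Re^5$ by

$$d=\bigl(\sigma z,\ \ \varepsilon^3y,\ \ \tfrac12\varepsilon^6(u+y),\ \ 5\varepsilon^5(v+z),\ \ r\bigr)^T. \tag{6.3}$$

If $r>0$, we call $r$ the scale and $(z,y,u,v)/r$ the shape of $d$, and also of the point $x^*+d$. Multiplication gives

$$Md=\bigl(\tfrac12\varepsilon^7z,\ \ \varepsilon^7(y-\tfrac14z),\ \ \tfrac12\varepsilon^6(u-y),\ \ 5\varepsilon^5(v-z),\ \ \varepsilon^5r+\varepsilon^9u\bigr)^T.$$

Consequently, the directional derivative $H^0(d):=H'(x^*;d)$ is

$$H^0(d)=\varepsilon^5\bigl(-\tfrac12\varepsilon^2z,\ \ -\varepsilon^2(y-\tfrac14z),\ \ \varepsilon\psi(u,y),\ \ 10\psi(v,z),\ \ -(r+\varepsilon^4u)\bigr)^T. \tag{6.4}$$

Consider a trial of the algorithm at a point of scale $r>0$ and shape $\xi$. Its *record* is $(\xi,\omega,r',\xi^+,\hat\rho)$, where $\omega=\hat\Delta/r$ and the trial point has scale $rr'$ and shape $\xi^+$. The record is defined when $r'>0$.

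We first study trials for $H^0$. Let $d$ have scale $1$ and shape $\xi\in\mathcal T$, and let $\omega\in[\omega_-,\omega_+]$. Take slopes $m$ at $(u,y)$ and $\ell$ at $(v,z)$, with weights $w_1$ and $w_2$. Define the nonsingular matrix $V$ by

$$Vd'=-\varepsilon^5\bigl(\tfrac12\varepsilon^2z',\ \ \varepsilon^2(y'-\tfrac14z'),\ \ \varepsilon w_1(u'-my'),\ \ 10w_2(v'-\ell z'),\ \ r'+\varepsilon^4u'\bigr)^T, \tag{6.5}$$

where $(z',y',u',v',r')$ are the coordinates of $d'$. Then $Vd=H^0(d)$. A *tangent trial* is the trial at $d$ with residual function $H^0$, matrix $V$, and radius $\omega$.

**LEMMA 6.2.** *For small $\varepsilon$, the record of every tangent trial is defined and lies in $\mathcal O$.*

*Proof.* We show that the distance from these records to $\mathcal I$ tends to zero uniformly as $\varepsilon\to0$. The claim then follows from Lemma 5.2 and the compactness of $\mathcal I$. All estimates below are uniform in $\xi$, $\omega$, and the slopes and weights.

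Put $P:=r'+\varepsilon^4u'$. The trial point $d'$ is the unique minimizer, subject to $\|d'-d\|\le\omega$, of

$$J:=\tfrac12\Bigl[P^2+\tfrac14\varepsilon^4(z')^2+\varepsilon^4(y'-\tfrac14z')^2+\varepsilon^2w_1^2(u'-my')^2+100w_2^2(v'-\ell z')^2\Bigr].$$

*The $l_\infty$ norm.* First keep only the constraints $|r'-1|\le\omega$ and $|z'-z|\le\omega/\kappa$. The derivatives of $J$ with respect to $v'$, $u'$, and $y'$ vanish exactly when

$$v'=\ell z',\qquad u'=my'-\varepsilon^2P/w_1^2,\qquad y'=\tfrac14z'-mP. \tag{6.6}$$

At such a point, $\partial J/\partial z'=\frac14\varepsilon^4(z'+mP)$ and $\partial J/\partial r'=P$.

Set $r'=1-\omega$, and let $z'$ be the projection of $-mP$ onto $[z-\omega/\kappa,z+\omega/\kappa]$. Together with (6.6), this makes $u'$ a Lipschitz function of $P$ with a uniformly bounded constant. By the contraction principle, the equation $P=r'+\varepsilon^4u'$ has a solution $P=1-\omega+O(\varepsilon^4)>0$. The resulting point satisfies the optimality conditions of the relaxed convex problem.

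Its coordinates are bounded, so by (6.3) the three middle components of $d'-d$ are $O(\varepsilon^3)$. It therefore satisfies the omitted constraints and is the trial point. Up to $O(\varepsilon^2)$ it is given by (5.2), with

$$\beta=\min\Bigl\{1,\ \frac{\omega}{\kappa|z+mr'|}\Bigr\},$$

where $\beta=1$ if $z+mr'=0$. Since $|z+mr'|\le2$, this choice satisfies (5.3).

*The $l_2$ norm.* For $0\le\lambda\le2/\omega_-$, let $d'(\lambda)$ minimize $J+\frac\lambda2\|d'-d\|_2^2$. By (6.3),

$$\|d'-d\|_2^2=(r'-1)^2+\tfrac14\kappa\varepsilon^4(z'-z)^2+Q,$$

where $Q$ is a quadratic form in $(z'-z,y'-y,u'-u,v'-v)$ with coefficients $O(\varepsilon^6)$.

Differentiate the penalized objective with respect to $r'$, and along the four directions

$$(1,\tfrac14,\tfrac14m,\ell),\qquad(0,1,m,0),\qquad(0,0,1,0),\qquad(0,0,0,1)$$

in the variables $(z',y',u',v')$. Divide the resulting five equations by $1$, $\frac14\varepsilon^4$, $\varepsilon^4$, $\varepsilon^2w_1^2$, and $100w_2^2$, respectively. We obtain a linear system whose coefficients and right-hand side differ by $O(\varepsilon^2)$ from those of

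$$r'+\lambda(r'-1)=0,\qquad z'+mr'+\kappa\lambda(z'-z)=0,$$
$$y'-\tfrac14z'+mr'=0,\qquad u'-my'=0,\qquad v'-\ell z'=0.$$

This system is triangular, with bounded entries and diagonal entries at least $1$. Hence the coordinates of $d'(\lambda)$ differ from its solution by $O(\varepsilon^2)$. In particular,

$$\|d'(\lambda)-d\|_2=\frac1{1+\lambda}+O(\varepsilon^2).$$

By continuity, some $\lambda\in(0,2/\omega_-)$ makes this norm equal to $\omega$. The corresponding $d'(\lambda)$ is the trial point, and $\lambda=1/\omega-1+O(\varepsilon^2)$. Up to $O(\varepsilon^2)$ the trial point is therefore given by (5.2), with

$$\beta=\frac{\omega}{\omega+\kappa(1-\omega)}.$$

This number lies between $\omega/(\omega+2\kappa)$ and $\min\{1,\omega/\kappa\}$, so (5.3) holds.

*The ratio.* Let $E$ and $E'$ belong to the ideal trial just found. For both norms, (6.4) and (6.5) show that, up to $O(\varepsilon^2)$,

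$$\frac{\|H^0(d)\|_2^2}{\varepsilon^{10}}=1+E,\qquad
\frac{\|Vd'\|_2^2}{\varepsilon^{10}}=(1-\omega)^2,\qquad
\frac{\|H^0(d')\|_2^2}{\varepsilon^{10}}=(1-\omega)^2+E'. \tag{6.7}$$

Since $E+\omega(2-\omega)\ge\omega_-$, the ratio differs from that in (5.4) by $O(\varepsilon^2)$. □

**LEMMA 6.3.** *Let $\varepsilon$ be small. For any $F$ and $G$ satisfying (6.2), there is $\bar r>0$ with the following property. If $x$ has shape in $\mathcal T$ and scale $r\in(0,\bar r]$, then*

$$r\le\|x-x^*\|\le(1+\omega_+)r,\qquad\frac9{10}\le\frac{\|H(x)\|_2^2}{\varepsilon^{10}r^2}\le\frac{21}{10}, \tag{6.8}$$

*and every trial at $x$ with $\omega\in[\omega_-,\omega_+]$ has its record in $\mathcal O$.*

*Proof.* The first part of (6.8) follows from (6.3). Since $H$ is locally Lipschitz and directionally differentiable,

$$H(x^*+rd)/r\to H^0(d)\quad\text{as }r\downarrow0,\ \text{uniformly for bounded }d. \tag{6.9}$$

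The second part of (6.8) follows from (6.9), the first relation in (6.7), and $0\le E\le1$.

Suppose the last assertion fails along a sequence of trials at points $x^j$ with scales $r_j\to0$. Let $V_j$ and $\omega_j$ be their matrices and relative radii. Passing to a subsequence, assume $(x^j-x^*)/r_j\to d$ and $\omega_j\to\omega$. Then $d$ has scale $1$ and shape in $\mathcal T$.

For $i=1,2,5$, row $i$ of $V_j$ tends to row $i$ of $-M$. Let $i\in\{3,4\}$. Since $\nabla G_i\ne0$ near $x^*$, the function $H_i$ is not differentiable at nearby points where $F_i=G_i=0$. Hence row $i$ of $V_j$ has the form

$$-A_j\nabla G_i(x^j)^T-B_j\nabla F_i(x^j)^T,\qquad-(A_j,B_j)\in\partial_B\phi(G_i(x^j),F_i(x^j)).$$

The map $\partial_B\phi$ is bounded, has a closed graph, and is invariant under positive scaling of its argument. Moreover $(G_i(x^j),F_i(x^j))/r_j\to(d_i,(Md)_i)$. Along a further subsequence, $V_j$ therefore converges to a matrix $V$ of the form (6.5) at $d$.

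After division by $r_j$, the steps minimize quadratics that converge to the strongly convex objective of this tangent trial, over balls whose radii converge to $\omega$. The scaled steps thus converge to the tangent step. By (6.9) the ratios converge as well, because the limiting predicted reduction is positive. So the records converge to a point of the open set $\mathcal O$, a contradiction. □

We can now prove the main result.

**THEOREM 6.4.** *Let $\|\cdot\|$ be the $l_2$ or the $l_\infty$ norm, let $\bar\rho\le9/10$, and let $\theta\in(0,1)$. Assume $\limsup_{t\downarrow0}\mu(t)/t<\infty$, as is the case for $\mu\equiv0$. For sufficiently small $\varepsilon$, the matrix $M$ in (6.1) is positive definite and has the following property.*

*For every GCP satisfying (6.2), there is an open set $\mathcal U\subset\Re^5\times(0,\infty)$, with $(x^*,0)$ in its closure, such that every run with $(x^1,\Delta_1)\in\mathcal U$ is infinite, converges R-linearly to the BD-regular solution $x^*$, and satisfies*

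$$\|x^{k+1}-x^*\|\ge\theta\,\|x^k-x^*\|\qquad\text{for all }k. \tag{6.10}$$

*Proof.* Choose $C$ such that $\mu(t)\le Ct$ for small $t$. Take $\varepsilon$ so small that Lemmas 6.1–6.3 apply and $2C\varepsilon^5\le\omega_-$. By (2.1) and (6.8), we may decrease $\bar r$ so that every $x$ with shape in $\mathcal T$ and scale $r\in(0,\bar r]$ satisfies

$$\nabla\Phi(x)\ne0,\qquad\mu(\|H(x)\|_2)\le\omega_-r. \tag{6.11}$$

Call a trial *trapped* if its shape lies in $\mathcal T$, its scale lies in $(0,\bar r]$, its relative radius satisfies $\omega\ge\omega_-$, and

$$\omega\le\Gamma\omega_2\qquad\text{or}\qquad\bigl(\omega\le\Gamma^2\omega_2\ \text{ and }\ yz\ge\tfrac1{100}\bigr). \tag{6.12}$$

By Lemma 6.3, a trapped trial has properties (P1)–(P5). We claim that the next trial is trapped too.

The conditions on shape and scale persist trivially after a rejection, and by (P1) and (P2) after an acceptance. Let $\tilde\omega$ be the relative radius of the next trial before the floor is applied. Since $\frac45<r'<1$, Step 3 gives

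$$\alpha_1\omega\le\tilde\omega\le\Gamma\omega,\qquad\tilde\omega\le\omega\ \text{ if }\hat\rho<\rho_1,\qquad\tilde\omega\ge\omega\ \text{ if }\hat\rho\ge\bar\rho. \tag{6.13}$$

If $\omega\le\omega_1$, then (P3) gives $\hat\rho>\bar\rho$, so $\tilde\omega\ge\omega\ge\omega_-$. If $\omega>\omega_1$, then $\tilde\omega\ge\alpha_1\omega_1=\omega_-$. In both cases the floor has no effect, by (6.11).

It remains to verify (6.12) for the next trial. There are three cases.

1. The trial is rejected. Then the shape is unchanged and $\tilde\omega\le\omega$.
2. The trial is accepted and $\omega<\omega_2$. Then $\tilde\omega\le\Gamma\omega_2$.
3. The trial is accepted and $\omega\ge\omega_2$. By (P5), $yz<1/100$, so (6.12) forces $\omega\le\Gamma\omega_2$. Hence $\tilde\omega\le\Gamma^2\omega_2$, and (P4) gives $y^+z^+>1/100$.

This proves the claim.

Let $\mathcal U$ consist of the pairs $(x,\Delta)$ such that $x$ has shape in $\operatorname{int}\mathcal T$ and scale $r\in(0,\bar r)$, and $\omega_-<\Delta/r<\omega_2$. This set is open and has $(x^*,0)$ in its closure. Every trial of a run started in $\mathcal U$ is trapped.

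By (6.11) the run never stops. Each iteration has finitely many trials, because $\omega\ge\omega_-$ and every rejection multiplies $\omega$ by at most $\alpha_2$. By (P1), the scales $r_k$ of the iterates satisfy

$$(1-2\omega_+)r_k\le r_{k+1}\le(1-\omega_-/2)r_k .$$

With (6.8), the upper bound gives R-linear convergence, and the lower bound gives

$$\frac{\|x^{k+1}-x^*\|}{\|x^k-x^*\|}\ge\frac{1-2\omega_+}{1+\omega_+}\ge1-3\omega_+\ge\theta.\qquad\square$$

*Remark.* For the LCP with $\mu\equiv0$, multiplying $q$, $x^1$, and $\Delta_1$ by a positive number rescales all runs. Hence any prescribed initial radius can be accommodated by scaling $q$.

Combining Theorem 6.4 with Corollary 4.2, we obtain the exact condition on the floor.

**COROLLARY 6.5.** *Let $\|\cdot\|$ be the $l_2$ or the $l_\infty$ norm, let $\bar\rho\le9/10$, and let $\mu$ be nondecreasing. The following statements are equivalent.*

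(a) *For every GCP, every infinite run that has a BD-regular solution as an accumulation point converges Q-superlinearly.*

(b) *The same holds for all strongly monotone LCPs in five variables.*

(c) $\limsup_{t\downarrow0}\mu(t)/t=\infty$.

For example, $\mu(t)=\sqrt t$ is sufficient, whereas $\mu(t)=Ct$ fails for every $C$. For smooth equations, it was already known that a radius tending to zero can be compatible with superlinear convergence [4].

The construction also applies when the step is controlled by a Levenberg–Marquardt parameter. The case $\nu=0$ below is the usual multiplicative update. The case $\nu=1$ is a rule of the type introduced for smooth equations in [3].

**COROLLARY 6.6.** *Let $\|\cdot\|=\|\cdot\|_2$, $\mu\equiv0$, $\bar\rho\le9/10$, and $0\le\nu\le2$. Replace Step 2 by*

$$\hat s:=-(V_k^TV_k+\Lambda I)^{-1}V_k^TH(x^k),\qquad\Lambda:=\|H(x^k)\|_2^\nu/\hat\Delta .$$

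*Then the conclusion of Theorem 6.4 holds for every $\theta\in(0,1)$.*

*Proof.* Redefine the relative radius as $\omega:=\varepsilon^{10}/(\varepsilon^{10}+\Lambda)$. The tangent trial point is then $d'(\lambda)$ from the proof of Lemma 6.2, with $\lambda=1/\omega-1$. So that lemma remains valid. Lemma 6.3 also remains valid, because the scaled step depends continuously on $V_k$, $H(x^k)/r$, and $\Lambda$.

For an accepted trapped trial, (P1), (P2), and (6.8) give

$$1\ge\frac{\|H(x^{k+1})\|_2^2}{\|H(x^k)\|_2^2}\ge\frac9{21}\Bigl(\frac45\Bigr)^2>\frac14 .$$

Thus every trapped trial multiplies $\Lambda$ by a factor in $[1/\Gamma,1/\alpha_1]$. The factor is at least $1/\alpha_2$ after a rejection, and at most $1$ if $\hat\rho\ge\bar\rho$. This implies (6.13), and infinitely many consecutive rejections would drive $\omega$ to zero. The proof of Theorem 6.4 now applies, with $\omega_-<\omega<\omega_2$ in the definition of $\mathcal U$. □

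## 7. Minimization of SC¹ functions

The loss of superlinear convergence is not peculiar to Gauss–Newton models. Consider the classical method for minimizing $f$, in the Euclidean form of [15, Algorithms 1 and 2].

Its model uses an element of the generalized Hessian, and its step is computed by the Steihaug–Toint truncated conjugate gradient method. The step is accepted if the ratio exceeds a parameter $\rho'\in[0,\frac14)$. The radius is divided by $4$ if the ratio is below $\frac14$. It is doubled, up to a fixed cap, if the ratio exceeds $\frac34$ and the step lies on the boundary. Otherwise it is kept.

We need only one property of the inner solver. If the minimizer of the model along the negative gradient lies outside the trust region, the solver returns the boundary step in that direction.

It is asserted in [15, Lemma 7] that the ratios tend to one near a nondegenerate minimizer at which the gradient is semismooth. (We refer to the arXiv version.) The following proposition shows that these hypotheses alone are not enough. Unlike Theorem 6.4, it concerns particular starting data.

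**PROPOSITION 7.1.** *For every $\rho'\in[0,\frac14)$ there is a strongly convex function $f:\Re^2\to\Re$, with minimizer $0$ and a Lipschitz continuous, strongly semismooth gradient, that has the following property. From suitable nonzero starting points arbitrarily close to $0$, with suitable initial radii, every step of the above method lies on the boundary, every second ratio is below $\frac14$, and*

$$\|x^{k+2}\|_2=\tfrac12\|x^k\|_2\qquad\text{for all }k.$$

*Proof.* Choose $\eta\in(\frac34,1)$ such that

$$\rho'<\frac{1-\eta}{1-76^{-2}}<\frac14. \tag{7.1}$$

Let $R:=\operatorname{diag}(1,-1)$. For small $\delta\ge0$, put

$$a:=(\tfrac35,\tfrac45)^T,\qquad b:=(\delta,-\sqrt{1-\delta^2})^T,\qquad p:=(I-\tfrac12R)^{-1}(4a+b),\qquad p':=p-4a.$$

Then $p'-b=\frac12Rp$. Define the quadratic forms

$$q_0(x):=\frac{\eta}{b^Tp'}\Bigl(\frac{b_1}{p'_1}x_1^2+\frac{b_2}{p'_2}x_2^2\Bigr),\qquad
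q_1(x):=\Bigl(\frac{a^Tx}{a^Tp}\Bigr)^2+\delta\det(x,p)^2,\qquad q_2(x):=q_1(Rx).$$

For $\delta=0$ we have

$$p=(\tfrac{24}5,\tfrac{22}{15})^T,\qquad p'=(\tfrac{12}5,-\tfrac{26}{15})^T,\qquad a^Tp=\tfrac{304}{75},\qquad b^Tp'=\tfrac{26}{15},$$

and the values of $(q_0,q_1,q_2)$ at $p$ and at $p'$ are, respectively,

$$\bigl(\eta(\tfrac{11}{13})^2,\ 1,\ (\tfrac8{19})^2\bigr)\qquad\text{and}\qquad\bigl(\eta,\ (\tfrac1{76})^2,\ (\tfrac{53}{76})^2\bigr). \tag{7.2}$$

Take $\delta>0$ small. Then all three forms are positive definite. Also $q_1(p)=1$, $q_0(p')=\eta$, and the gradients $\nabla q_1(p)$ and $\nabla q_0(p')$ are positive multiples of $a$ and $b$.

Let $\pi$ be a $C^\infty$ probability density with mean $1$ and support in $[\frac9{10},\frac{11}{10}]$. Put

$$f(x):=\int_{\Re^3}\max_{0\le i\le2}\{\zeta_iq_i(x)\}\ \pi(\zeta_0)\pi(\zeta_1)\pi(\zeta_2)\,d\zeta .$$

As an average of maxima of uniformly strongly convex functions, $f$ is strongly convex. It is homogeneous of degree two and satisfies $f(Rx)=f(x)$. The substitution $s_i=\zeta_iq_i(x)$ shows that it is $C^\infty$ away from the origin. Hence $\nabla f$ is Lipschitz continuous and directionally differentiable, and $\nabla f(x)=\nabla^2f(x)x$ for $x\ne0$. So $\nabla f$ is strongly semismooth.

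In each triple in (7.2), the largest entry exceeds the others by a factor greater than $11/9$. For small $\delta$ we therefore have $f=q_1$ near $p$ and $f=q_0$ near $p'$. These forms are the models at the two points.

Start at $p$ with radius $4$. As $\delta\to0$, the distance to the model minimizer along $-a$ tends to $304/75>4$. The step is thus $-4a$, and it leads to $p'$. Its ratio tends to the middle term of (7.1). The step is accepted, and the radius becomes $1$.

At $p'$, the distance to the model minimizer along $-b$ tends to $26/15>1$. The step is $-b$, and it leads to $\frac12Rp$, where $f=\frac14$. Its ratio tends to

$$\frac{\eta-\frac14}{\eta\bigl(1-(\frac{11}{26})^2\bigr)}\ge\frac23\cdot\frac{676}{555}>\frac34 .$$

The step is accepted, and the radius becomes $2$.

For small $\delta$, two iterations thus carry the point and radius $(p,4)$ to $(\frac12Rp,2)$. By symmetry and homogeneity, the pattern repeats forever. The same holds for the start $(tp,4t)$ whenever $t>0$ and $4t$ is below the cap. □

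## 8. Conclusions

The radius reset in [8] is needed by the algorithm and not only by its analysis. Semismoothness controls the linear model along segments that end at the solution. A step cut short by the trust region need not point toward the solution, and at a degenerate solution the resulting model error can cause rejections at every scale. For the $l_2$ and $l_\infty$ norms and $\bar\rho\le9/10$, condition (4.1) describes exactly the nondecreasing floors that prevent this.

The matrices in (6.1) are very ill conditioned, and we make no claim about how often the phenomenon occurs in computations. The negative results do not cover other norms, thresholds $\bar\rho>9/10$, or the nonmonotone acceptance test used in the experiments of [8]. Finally, our example has two degenerate indices, while with no degenerate index the smooth theory applies. We do not know whether a single degenerate index can cause linear convergence from an open set of initial data.

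## References

[1] P. Apkarian, D. Noll, and L. Ravanbod, *Nonsmooth trust-region algorithm with applications to robust stability of uncertain systems*, arXiv:1504.00648, 2015.

[2] J. E. Dennis, Jr., and R. B. Schnabel, *Numerical Methods for Unconstrained Optimization and Nonlinear Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1983.

[3] J. Fan, *A modified Levenberg–Marquardt algorithm for singular system of nonlinear equations*, J. Comput. Math., 21 (2003), pp. 625–636.

[4] J. Fan, *Convergence rate of the trust region method for nonlinear equations under local error bound condition*, Comput. Optim. Appl., 34 (2006), pp. 215–227.

[5] A. Fischer, *A special Newton-type optimization method*, Optimization, 24 (1992), pp. 269–284.

[6] A. Friedlander, J. M. Martínez, and S. A. Santos, *A new trust region algorithm for bound constrained minimization*, Appl. Math. Optim., 30 (1994), pp. 235–266.

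[7] S. A. Gabriel and J.-S. Pang, *A trust region method for constrained nonsmooth equations*, in Large Scale Optimization: State of the Art, W. W. Hager, D. W. Hearn, and P. M. Pardalos, eds., Kluwer, Boston, 1994.

[8] H. Jiang, M. Fukushima, L. Qi, and D. Sun, *A trust region method for solving generalized complementarity problems*, SIAM J. Optim., 8 (1998), pp. 140–157.

[9] C. Kanzow and M. Zupke, *Inexact trust-region methods for nonlinear complementarity problems*, in Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, M. Fukushima and L. Qi, eds., Kluwer, Dordrecht, 1999, pp. 211–233.

[10] J. J. Moré, *Recent developments in algorithms and software for trust region methods*, in Mathematical Programming: The State of the Art, A. Bachem, M. Grötschel, and B. Korte, eds., Springer, Berlin, 1983, pp. 258–287.

[11] W. Ouyang and A. Milzarek, *A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization*, arXiv:2106.09340, 2021.

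[12] L. Qi, *Convergence analysis of some algorithms for solving nonsmooth equations*, Math. Oper. Res., 18 (1993), pp. 227–244.

[13] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates. Part II: Second-order convergence and asymptotic radius behaviour*, arXiv:2610.26137, 2026.

[14] M. Ulbrich, *Nonmonotone trust-region methods for bound-constrained semismooth equations with applications to nonlinear mixed complementarity problems*, SIAM J. Optim., 11 (2001), pp. 889–917.

[15] C. Zhang, R. Xiao, W. Huang, and R. Jiang, *Riemannian trust region methods for SC¹ minimization*, arXiv:2307.00490, 2023.
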